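# Sharp complexity thresholds for Euclidean Lagrange multiplier bounds and application to mathematical programs with equilibrium constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Movahedian's regularity constraint qualification (RCQ) provides a constant $c>0$ such that all Lagrange multipliers are bounded by $1/c$ times the Lipschitz constant of the objective. We determine when such a bound can be certified in polynomial time, for smooth finite-dimensional constraints with a rational Jacobian and Euclidean norms. Let $L$ be the norm of the active Jacobian. For mathematical programs with equilibrium constraints, the case $L/c\le\kappa$ can be distinguished from failure of (RCQ) in polynomial time for every fixed $\kappa<\sqrt2$. This task is NP-hard for every $\kappa>\sqrt2$. Without active inequality constraints the threshold is $2$, and a semidefinite relaxation attains it. In both cases we also find the best worst-case guarantee for a polynomial-time estimate of $c$, assuming $\mathrm P\ne\mathrm{NP}$. When the multiplier cone is a power of a fixed closed cone that positively spans its space and has dense rational points, the threshold is given by a Gaussian mean.

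**Keywords** Lagrange multipliers · Constraint qualification · Computational complexity · Semidefinite relaxation · P-matrix · Mathematical programs with equilibrium constraints

**Mathematics Subject Classification** 90C33 · 90C60 · 90C22 · 49J53

## 1 Introduction

We start with the problem and the constant that we study. Consider

$$\text{minimize } f(x)\ \text{ subject to } F(x)\in\Lambda. \tag{1}$$

Here $F$ is a continuously differentiable map between Euclidean spaces, $\Lambda$ is closed, and $f$ is Lipschitz with constant $l_f$ near a feasible point $\bar x$. Put $A:=\nabla F(\bar x)^T$, and let $\mathcal M$ be the limiting normal cone to $\Lambda$ at $F(\bar x)$ (see [1]). A Lagrange multiplier is a vector $\lambda\in\mathcal M$ with $0\in\partial f(\bar x)+A\lambda$. Define

$$c:=\min\{\|A\lambda\|:\lambda\in\mathcal M,\ \|\lambda\|=1\},\qquad L:=\|A\|. \tag{2}$$

The regularity constraint qualification (RCQ) of Movahedian [2] says that $c>0$. Every multiplier then satisfies $\|\lambda\|\le l_f/c$, and the objective $\|x-\bar x\|$ shows that this bound is exact. The ratio $L/c\ge1$ is the scale-free form of the bound. On the evidence of examples, it is reported in [2] that the bound is easy to compute. This leads to two questions:

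1. Up to which value of $L/c$ can (RCQ) be certified in polynomial time?
2. How good a multiplier bound can a polynomial-time certificate guarantee?

Gauvin [3] showed that the Mangasarian–Fromovitz condition characterizes nonempty bounded multiplier sets in nonlinear programming. Pappalardo [4] and Jourani [5] treated Lipschitz data. For mathematical programs with equilibrium constraints (MPECs), the condition $c>0$ is the generalized Mangasarian–Fromovitz condition used by Outrata [6]. For a homogeneous linear complementarity problem it amounts to the P-matrix property, by a theorem of Dontchev and Rockafellar [7]. Coxson [8] proved that recognizing P-matrices is co-NP-complete. Related hardness results are due to Poljak and Rohn [9] and Fu [10]. When $\mathcal M$ is an orthant, (2) is a quadratic problem over nonnegative unit vectors. Jeronimo and Wu [11] and Bassirian, Fefferman and Marwaha [12] studied such problems for quantum proofs, and found that their complexity depends on the size of a constant gap.

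Coxson's theorem shows that (RCQ) is hard to decide. It leaves open whether the difficulty is confined to systems with very large multipliers. We show that the difficulty starts at a small absolute constant, and we find that constant. For fixed $0\le\alpha<\beta<1$, consider the following problem.

**Gap$(\alpha,\beta)$.** The input is a rational matrix $A\ne0$ and a cone $\mathcal M$ from a specified family. It is promised that either $c\le\alpha L$ or $c\ge\beta L$. Decide which holds.

Thus Gap$(0,1/\kappa)$ asks to distinguish $L/c\le\kappa$ from failure of (RCQ). We prove that it is solvable in polynomial time for $\kappa$ below the following thresholds, and NP-hard for $\kappa$ above them.

| Active constraints | Multipliers | Threshold |
|---|---|---|
| inequalities, equations, complementarity | Mordukhovich | $\sqrt2$ |
| equations, complementarity | Mordukhovich | $2$ |
| equations, switching | Mordukhovich | $\sqrt{2\pi/(\pi-2)}\approx2.346$ |
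| equations, complementarity | Clarke | $2\sqrt{\pi/(\pi-2)}\approx3.318$ |

For the first two rows we also answer the second question. The boundary between the polynomial and NP-hard cases of Gap$(\alpha,\beta)$ is $\beta^2=(1+\alpha^2)/2$ in the first row and $\beta^2=(1+3\alpha^2)/4$ in the second. We make no claim on the boundaries themselves. All lower bounds hold for linear constraint functions.

The upper bounds in the last three rows use Gaussian rounding of a semidefinite program, in the manner of Nesterov [13] and Ben-Tal and Nemirovski [14]. The lower bounds follow a scheme of Guruswami, Raghavendra, Saket and Wu [15] and Briët, Regev and Saket [16]: encode a constraint satisfaction problem as a subspace, and apply the central limit theorem in each block of coordinates. In those reductions a small set of very large blocks can be discarded. Our objective is a sum of squares, so vectors concentrated on a few blocks must be controlled too. We achieve this with the probabilistically checkable proofs of Håstad and Khot [17] and a tensor power, which plays the role of Khot's smoothness property [18].

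Section 2 collects the tools. Section 3 constructs the subspaces used in all the lower bounds. Section 4 proves a general threshold formula for (1), and Sect. 5 treats MPECs.

## 2 Preliminaries

Unmarked norms are Euclidean norms and the corresponding operator norms. We write $[q]:=\{1,\dots,q\}$ and $t^\pm:=\max\{\pm t,0\}$, applied to vectors coordinatewise. Cones need not be convex. A rational subspace is given by a rational basis.

For a closed cone $\mathcal M$, put $D_{\mathcal M}(w):=\operatorname{dist}(w,\mathcal M)^2$. This function is continuous, positively homogeneous of degree two, and additive over products of cones. A nearest point $\mu\in\mathcal M$ to $w$ is also nearest on its own ray, so

$$\langle\mu,w\rangle=\|\mu\|^2=\|w\|^2-D_{\mathcal M}(w). \tag{3}$$

We denote by $\zeta_\Sigma$ a centered Gaussian vector with covariance $\Sigma$.

It is *NP-hard to distinguish* (a) from (b) if a polynomial-time map sends satisfiable Boolean formulas to instances with property (a), and unsatisfiable ones to instances with property (b). We use the fact that the value of a rational semidefinite program can be approximated to a prescribed additive error in polynomial time, provided rational inscribed and circumscribed balls for its feasible set, within its affine hull, are given [19].

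**Theorem 2.1** (Håstad and Khot [17]) *Fix $k\in\mathbb N$ and $\varepsilon>0$. Consider lists of Boolean constraints, each involving at most $4k+k^2$ variables and having at most $2^{4k}$ satisfying assignments. It is NP-hard to distinguish satisfiable lists from lists in which every assignment satisfies at most a fraction $2^{-k^2}+\varepsilon$ of the constraints.*

The constraints are the tests of the nonadaptive verifier in [17], which checks $k^2$ bits against functions of $4k$ other bits. Huang [20] obtained still sparser constraints. We need only that the satisfiable fraction can be made much smaller than the reciprocal of the number of satisfying assignments.

**Lemma 2.1** *Let $\xi_1,\xi_2,\dots$ be independent copies of a centered random vector in $\mathbb R^d$ with finitely many values and covariance $\Sigma$. Let $\varphi:\mathbb R^d\to\mathbb R$ be continuous and positively homogeneous of degree two. For every $\varepsilon>0$ there is $C>0$ such that, for all $R\in\mathbb N$ and $b\in\mathbb R^R$,*

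$$\mathbb E\,\varphi\Big(\sum_a b_a\xi_a\Big)\ge\big(\mathbb E\varphi(\zeta_\Sigma)-\varepsilon\big)\|b\|^2-C\|b\|_\infty^2 .$$

*Proof* We may assume $\|b\|=1$. Choose $C_0>0$ with $|\varphi(x)|\le C_0\|x\|^2$. Along any sequence of unit vectors with $\|b\|_\infty\to0$, the sums converge in distribution to $\zeta_\Sigma$ by the Lindeberg–Feller theorem. Their fourth moments are bounded, so the expectations of $\varphi$ converge too. Hence there is $\tau>0$ such that the inequality holds without its last term when $\|b\|_\infty\le\tau$. For other $b$, the two expectations differ by at most $2C_0\operatorname{tr}\Sigma$. Any $C>2C_0\tau^{-2}\operatorname{tr}\Sigma$ therefore works. □

**Lemma 2.2** *Let $x,y$ be centered and jointly Gaussian, with standard deviations $X,Y$. Then:*

1. $\mathbb E(|x|-|y|)^2\le X^2+Y^2-\frac4\pi XY$.
2. *If $X\le Y$, then* $\mathbb E\big((|x|-|y|)^+\big)^2\le(1-\frac2\pi)X^2$.

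*Both are equalities if $x,y$ are independent and $X=Y$.*

*Proof* The case $XY=0$ is trivial. Otherwise let $\varrho$ be the correlation of $x$ and $y$. Part 1 follows from the classical formula

$$\mathbb E|xy|=\tfrac2\pi XY\big(\sqrt{1-\varrho^2}+\varrho\arcsin\varrho\big),$$

whose right side is least at $\varrho=0$. In part 2, replacing $y$ by $(X/Y)y$ does not decrease the left side. The pair is then exchangeable, so the expectation is half of that in part 1. □

The next lemma turns a subspace into an instance of Gap$(\alpha,\beta)$.

**Lemma 2.3** *Let $\mathcal M\neq\{0\}$ be a closed cone and $K$ a proper rational subspace of the same space. Let $\Pi$ be the orthogonal projection onto $K^\perp$, let $\tau\in[0,1)$ be rational, and put $A:=\Pi+\tau(I-\Pi)$. Then $A$ is rational and computable in polynomial time, and $L=1$. Moreover:*

1. *If $K\cap\mathcal M\ne\{0\}$, then $c=\tau$.*
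2. *If $\gamma\in[0,1]$ and $D_{\mathcal M}(w)\ge\gamma\|w\|^2$ for all $w\in K$, then $c^2\ge\tau^2+(1-\tau^2)\gamma$.*

*Proof* The projection is found by Gaussian elimination. Every unit vector $\lambda$ satisfies

$$\|A\lambda\|^2=\tau^2+(1-\tau^2)\|\Pi\lambda\|^2 .$$

This gives $L=1$ and part 1. For part 2, take a unit vector $\lambda\in\mathcal M$ and put $w:=\lambda-\Pi\lambda$. Since $\langle w,\lambda\rangle=\|w\|^2$,

$$\gamma\|w\|^2\le\big\|w-\|w\|^2\lambda\big\|^2=\|w\|^2(1-\|w\|^2)=\|w\|^2\|\Pi\lambda\|^2 .$$

Thus $\|\Pi\lambda\|^2\ge\gamma$ if $w\ne0$. If $w=0$, then $\|\Pi\lambda\|=1$. □

## 3 Almost Gaussian subspaces from a Boolean constraint system

Fix $\rho>0$. Apply Theorem 2.1 with $\varepsilon=2^{-k^2}$ and $k$ so large that $2^{4k+1-k^2}\le\rho$, and put $q:=2^{4k}$. Call a list $U$ of constraints *sound* if every assignment satisfies at most $\rho|U|/q$ of them. It is then NP-hard to distinguish satisfiable lists from sound ones.

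If some constraint has no satisfying assignment, we take all subspaces below to be zero. Otherwise, enumerate the satisfying assignments of $u\in U$ as $\pi_{u,1},\dots,\pi_{u,q}$, with repetitions if necessary. Thus $\pi_{u,a}(x)\in\{0,1\}$ for each variable $x$ of $u$.

Let $V_0$ be the space of all $b:U\times[q]\to\mathbb R$ for which there are numbers $\sigma$ and $\sigma_x$ with

$$\sum_a b(u,a)=\sigma,\qquad \sum_a\pi_{u,a}(x)\,b(u,a)=\sigma_x \tag{4}$$

for every $u\in U$ and every variable $x$ of $u$. We call an entry $(u,a)$ of $b$ *dominant* if

$$\sum_{a'\ne a}|b(u,a')|<\tfrac14|b(u,a)| .$$

**Lemma 3.1** *If $U$ is sound and $b\in V_0$, then the squares of the dominant entries of $b$ sum to at most $2\rho\|b\|^2$.*

*Proof* Let $(u,a)$ be dominant. The first equation in (4) gives $|b(u,a)|<\frac43|\sigma|$, so $\sigma\ne0$. For each variable $x$ of $u$,

$$|\sigma_x-\pi_{u,a}(x)\sigma|\le\sum_{a'\ne a}|b(u,a')|<\tfrac13|\sigma| .$$

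Hence $\pi_{u,a}(x)$ is the integer nearest to $\sigma_x/\sigma$. The assignments belonging to dominant entries therefore agree on common variables, and they extend to one global assignment.

Each $u$ has at most one dominant entry, so there are at most $\rho|U|/q$ dominant entries. Their squares sum to at most $\frac{16}9\rho|U|\sigma^2/q$. Finally, (4) and the Cauchy–Schwarz inequality give $\|b\|^2\ge|U|\sigma^2/q$. □

Let $V:=V_0^{\otimes s}$. This is the space of functions $b$ on $(U\times[q])^s$ that belong to $V_0$ as functions of any one of their $s$ arguments, the others being fixed. We split $b$ into blocks $b_{\mathbf u}\in\mathbb R^{[q]^s}$, indexed by $\mathbf u\in U^s$.

**Lemma 3.2** *If $U$ is satisfiable, then $V$ contains a vector each of whose blocks is a standard basis vector. If $U$ is sound, then*

$$\sum_{\mathbf u}\|b_{\mathbf u}\|_\infty^2\le\Big(2\rho+\frac{16q}{s}\Big)\|b\|^2\quad\text{for all }b\in V. \tag{5}$$

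*Proof* A satisfying assignment selects an index $a(u)$ for each $u$. The indicator function of the pairs $(u,a(u))$ lies in $V_0$, and its tensor power is the required vector.

Now let $U$ be sound and $b\in V$. For each $\mathbf u$, choose an index $\mathbf a$ at which $|b_{\mathbf u}|$ is largest. For $j\in[s]$, let $\ell_j$ be the set of indices that differ from $\mathbf a$ exactly in position $j$. These $s$ sets are disjoint.

Call $\mathbf u$ *$j$-dominant* if the chosen entry is dominant in the element of $V_0$ obtained by varying only the $j$th argument of $b$. If $\mathbf u$ is not $j$-dominant, then

$$\|b_{\mathbf u}\|_\infty^2\le16\Big(\sum_{\mathbf a'\in\ell_j}|b_{\mathbf u}(\mathbf a')|\Big)^2\le16q\sum_{\mathbf a'\in\ell_j}b_{\mathbf u}(\mathbf a')^2 .$$

Summing over $j$ and $\mathbf u$ gives

$$s\sum_{\mathbf u}\|b_{\mathbf u}\|_\infty^2\le16q\|b\|^2+\sum_{j=1}^s\ \sum_{\mathbf u\ j\text{-dominant}}\|b_{\mathbf u}\|_\infty^2 .$$

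For fixed $j$, the restrictions of $b$ to its $j$th argument partition the entries of $b$. Applying Lemma 3.1 to each restriction bounds the inner sum by $2\rho\|b\|^2$. This proves (5). □

The following theorem is the source of all our lower bounds.

**Theorem 3.1** *Let $\xi$ be uniformly distributed on a finite list $\xi(1),\dots,\xi(r)\in\mathbb Q^d$, with mean zero and covariance $\Sigma\ne0$. Let $\varphi$ be as in Lemma 2.1, and let $\varepsilon>0$. For a proper rational subspace $W\subset(\mathbb R^d)^l$, it is NP-hard to distinguish the following cases:*

(a) *$W$ contains a nonzero vector all of whose blocks belong to the list.*

(b) *Every $w=(w_1,\dots,w_l)\in W$ satisfies*
$$\sum_i\varphi(w_i)\ge\Big(\frac{\mathbb E\varphi(\zeta_\Sigma)}{\operatorname{tr}\Sigma}-\varepsilon\Big)\|w\|^2 .$$

*In both cases the subspaces produced by the reduction satisfy*

$$\sum_iw_i=0,\qquad\sum_iw_i(w_i')^T=\langle w,w'\rangle\frac{\Sigma}{\operatorname{tr}\Sigma}\qquad(w,w'\in W). \tag{6}$$

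*Proof* Put $\varepsilon':=\frac12\varepsilon\operatorname{tr}\Sigma$, and take $C$ from Lemma 2.1 for $\varepsilon'$. Choose first $\rho$, which fixes $q$, and then $s$, so that $C(2\rho+16q/s)\le\varepsilon'$.

Put $R:=q^s$ and identify $[q]^s$ with $[R]$. For $b\in V$ define

$$(Tb)_{\mathbf u,\omega}:=\sum_{a=1}^Rb_{\mathbf u}(a)\,\xi(\omega_a),\qquad \mathbf u\in U^s,\ \omega\in[r]^R .$$

Let $W:=T(V)$ and $l:=|U|^sr^R$. The numbers $s,r,R$ do not depend on $U$, so a basis of $W$ is computable in polynomial time.

For uniformly distributed $\omega$, the vectors $\xi(\omega_a)$ are independent copies of $\xi$. Therefore

$$\sum_i(Tb)_i=0,\qquad \sum_i(Tb)_i(Tb')_i^T=r^R\langle b,b'\rangle\Sigma .$$

Taking traces gives $\langle Tb,Tb'\rangle=r^R\langle b,b'\rangle\operatorname{tr}\Sigma$, and (6) follows. In particular, $W$ is proper.

If $U$ is satisfiable, the image of the vector from Lemma 3.2 proves (a). If $U$ is sound, apply Lemma 2.1 to each $b_{\mathbf u}$ and use (5). This yields

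$$\sum_i\varphi((Tb)_i)\ge r^R\big(\mathbb E\varphi(\zeta_\Sigma)-2\varepsilon'\big)\|b\|^2,$$

which is (b). □

## 4 Certifying (RCQ) for a general optimization problem

Suppose that (1) consists of $p$ equations and $l$ constraints of one fixed type. Then

$$\mathcal M=\mathbb R^p\times N^l \tag{7}$$

for a fixed closed cone $N\subset\mathbb R^d$. The numbers $p$ and $l$ are part of the input.

**Definition 4.1** A closed cone $N\subset\mathbb R^d$ is *admissible* if $\operatorname{conv}N=\mathbb R^d$ and $N\cap\mathbb Q^d$ is dense in $N$. For such a cone put

$$\mathcal S(N):=\operatorname{conv}\{\mu\mu^T:\mu\in N,\ \|\mu\|=1\},\qquad\gamma(N):=\max_{\Sigma\in\mathcal S(N)}\mathbb E\,D_N(\zeta_\Sigma).$$

The maximum exists because $\mathcal S(N)$ is compact and the expectation is continuous in $\Sigma$. The next theorem shows that the threshold for $L/c$ is $\gamma(N)^{-1/2}$.

**Theorem 4.1** *Let $N$ be admissible, let $\mathcal M$ range over the cones (7), and fix $0\le\alpha<\beta<1$.*

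1. *If $\beta^2>\gamma(N)$, then* Gap$(0,\beta)$ *is solvable in polynomial time.*
2. *If $\beta^2<\alpha^2+(1-\alpha^2)\gamma(N)$, then* Gap$(\alpha,\beta)$ *is NP-hard, even for $p=0$.*

*Proof* 1. Fix $\gamma'$ with $\gamma(N)<\gamma'<\beta^2$. The matrices $\Sigma\succeq0$ with trace one and $\mathbb ED_N(\zeta_\Sigma)\ge\gamma'$ form a compact set disjoint from $\mathcal S(N)$. For each such $\Sigma$, separation gives a symmetric matrix $Q$ with $\langle Q,\Sigma\rangle<0$ and $\langle Q,\cdot\rangle>0$ on $\mathcal S(N)$. Here the separating constant is absorbed into a multiple of the identity, and $Q$ may be taken rational. By compactness, finitely many such matrices $Q_j$ ensure that

$$\Sigma\succeq0,\ \ \langle Q_j,\Sigma\rangle\ge0\ \text{ for all }j\quad\Longrightarrow\quad\mathbb ED_N(\zeta_\Sigma)\le\gamma'\operatorname{tr}\Sigma . \tag{8}$$

They depend only on $N$ and $\gamma'$.

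Write $Z_i$ for the diagonal block of a matrix $Z$ that belongs to the $i$th factor $N$. Define

$$\hat c^{\,2}:=\min\{\langle A^TA,Z\rangle: Z\succeq0,\ \operatorname{tr}Z=1,\ \langle Q_j,Z_i\rangle\ge0\text{ for all }i,j\}. \tag{9}$$

The matrix $\lambda\lambda^T$ is feasible for every unit vector $\lambda\in\mathcal M$. Hence $\hat c\le c$.

Since $N$ spans $\mathbb R^d$, the set $\mathcal S(N)$ contains a positive definite matrix. A small perturbation gives a rational $\Sigma_0\succ0$ of trace one with all $\langle Q_j,\Sigma_0\rangle>0$. Within the hyperplane $\operatorname{tr}Z=1$, the feasible set of (9) contains a ball of radius $\mathrm{const}/(p+l)$ around $\operatorname{diag}(I_p,\Sigma_0,\dots,\Sigma_0)/(p+l)$. It lies in the Frobenius unit ball. So $\hat c^{\,2}/L^2$ can be approximated to any fixed accuracy in polynomial time.

It remains to bound $\hat c/L$ from below when $c\ge\beta L$. Scale so that $L=1$, and put $P:=I-A^TA$. Then

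$$0\preceq P\preceq I,\qquad \langle\mu,P\mu\rangle\le(1-c^2)\|\mu\|^2\quad(\mu\in\mathcal M). \tag{10}$$

Let $Z$ solve (9), let $\zeta:=\zeta_Z$, and let $\mu$ be a nearest point of $\mathcal M$ to $\zeta$. By (3) and (10),

$$\|\mu\|^2=\langle\mu,P\zeta\rangle+\langle A\mu,A\zeta\rangle\le\|\mu\|\big(\sqrt{1-c^2}\,\|\zeta\|+\|A\zeta\|\big).$$

By (3) and (8), $\mathbb E\|\mu\|^2\ge1-\gamma'$. Minkowski's inequality now gives $\sqrt{1-\gamma'}\le\sqrt{1-c^2}+\hat c$. Thus $c\ge\beta$ implies

$$\hat c\ge\sqrt{1-\gamma'}-\sqrt{1-\beta^2}>0,$$

whereas $c=0$ implies $\hat c=0$.

2. Choose a rational $\tau\in[0,\alpha]$ and $\gamma'\in[0,\gamma(N))$ with $\tau^2+(1-\tau^2)\gamma'\ge\beta^2$. Choose rational points $\mu_1,\dots,\mu_k\in N$ such that $\sum_j\mu_j\mu_j^T$ is close to a maximizer in Definition 4.1.

The convex cone generated by $N\cap\mathbb Q^d$ is dense in $\mathbb R^d$, and hence equals $\mathbb R^d$. By Carathéodory's theorem, $-\sum_j\mu_j$ is a nonnegative combination of linearly independent rational points of $N$. The coefficients are then rational. Absorbing them, we get $-\sum_j\mu_j=\sum_j\nu_j$ with $\nu_j\in N\cap\mathbb Q^d$.

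Form a list that contains each $\mu_j$ once and each $\nu_j/t$ exactly $t$ times. It lies in $N$ and has mean zero. Its covariance $\Sigma$ is proportional to

$$\sum_j\mu_j\mu_j^T+\frac1t\sum_j\nu_j\nu_j^T .$$

If the approximation is close enough and $t$ is large, then $\mathbb ED_N(\zeta_\Sigma)>\gamma'\operatorname{tr}\Sigma$.

Apply Theorem 3.1 with $\varphi=D_N$ and small $\varepsilon$. In case (a), $W\cap N^l\ne\{0\}$. In case (b), $D_{N^l}(w)\ge\gamma'\|w\|^2$ on $W$. Lemma 2.3 with $K=W$ completes the reduction. □

For cones in the plane we use the coordinates $x:=(s-t)/\sqrt2$ and $y:=(s+t)/\sqrt2$ of a point $(s,t)$. They satisfy

$$2st=y^2-x^2,\qquad\min\{s^2,t^2\}=\tfrac12(|x|-|y|)^2. \tag{11}$$

For a Gaussian point, $X$ and $Y$ denote the standard deviations of $x$ and $y$.

*Example 4.1* For a switching constraint $G_iH_i=0$ with both factors vanishing, the limiting normal cone is $N_S:=\{(s,t):st=0\}$ (see [21]). It is admissible. By (11), every $\Sigma\in\mathcal S(N_S)$ has $X^2=Y^2=\frac12$. Lemma 2.2(1) gives

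$$\gamma(N_S)=\frac12-\frac1\pi,$$

attained at $\Sigma=I/2$. The threshold is $\sqrt{2\pi/(\pi-2)}$.

*Example 4.2* The Clarke multipliers of a biactive complementarity pair [22] form the admissible cone $N_C:=\{(s,t):st\ge0\}$. Define $c$ by (2) with this cone. Here $D_{N_C}=\frac12((|x|-|y|)^+)^2$, and every $\Sigma\in\mathcal S(N_C)$ has $X^2\le\frac12\le Y^2$. Lemma 2.2(2) gives

$$\gamma(N_C)=\frac14-\frac1{2\pi},$$

again attained at $\Sigma=I/2$. The threshold is $2\sqrt{\pi/(\pi-2)}$.

## 5 Application to mathematical programs with equilibrium constraints

Consider the MPEC

$$\min f(z)\quad\text{s.t.}\quad g(z)\le0,\quad h(z)=0,\quad G(z)\ge0,\quad H(z)\ge0,\quad G(z)^TH(z)=0, \tag{12}$$

with continuously differentiable constraint functions on $\mathbb R^n$. At a feasible point $\bar z$, we delete the inactive inequalities and regard each pair with only one vanishing member as an equation. There remain $m$ inequalities, $p$ equations and $l$ biactive pairs. Then

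$$A\lambda=\sum_i\lambda^g_i\nabla g_i(\bar z)+\sum_i\lambda^h_i\nabla h_i(\bar z)-\sum_i\big[\lambda_i^G\nabla G_i(\bar z)+\lambda_i^H\nabla H_i(\bar z)\big],$$

$$\mathcal M=\mathbb R^m_+\times\mathbb R^p\times N_M^l,\qquad N_M:=\{(s,t):st=0\ \text{ or }\ s,t>0\}.$$

For these data, (2) is the best constant in (RCQ) as stated in [2, Definition 5.1]. Every matrix $A$ arises from linear constraints at $\bar z=0$.

**Lemma 5.1** *Let $\zeta,\chi$ be centered, jointly Gaussian vectors in $\mathbb R^2$ with $\mathbb E\zeta_1\zeta_2\ge0$. Then:*

1. $\mathbb ED_{N_M}(\zeta)\le\frac14\mathbb E\|\zeta\|^2$. *Moreover, $\gamma(N_M)=\frac14$.*
2. $(\mathbb E\langle\zeta,\chi\rangle)^2\le\frac43\,\mathbb E\|\zeta\|^2\cdot\mathbb E\big[\|\chi\|^2-D_{N_M}(\chi)\big]$.

*Proof* The function $D_{N_M}$ vanishes on $\mathbb R^2_+$ and equals $\min\{s^2,t^2\}$ elsewhere. Average its values at opposite points and use (11). For any centered Gaussian point this gives

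$$\mathbb ED_{N_M}=\tfrac14\mathbb E(|x|-|y|)^2+\tfrac14\mathbb E\big((|x|-|y|)^+\big)^2. \tag{13}$$

1. For $\zeta$ we have $X\le Y$. By Lemma 2.2, the right side of (13) is at most

$$\tfrac14\big(X^2+Y^2-\tfrac4\pi XY+(1-\tfrac2\pi)X^2\big)\le\tfrac14(X^2+Y^2).$$

Every matrix in $\mathcal S(N_M)$ has nonnegative off-diagonal entries, so $\gamma(N_M)\le\frac14$. Equality holds for $\Sigma=\mu\mu^T$ with $\mu=(1,1)/\sqrt2$.

2. Let $X,Y$ refer to $\chi$, and let $X'\le Y'$ refer to $\zeta$. If $X\le Y$, apply part 1 to $\chi$ and use the Cauchy–Schwarz inequality.

Suppose $X>Y$. Then $(X-Y)(X'-Y')\le0$, so

$$|\mathbb E\langle\zeta,\chi\rangle|\le XX'+YY'\le\tfrac12(X+Y)(X'+Y')\le\tfrac1{\sqrt2}(X+Y)\big(\mathbb E\|\zeta\|^2\big)^{1/2}.$$

By (13) and Lemma 2.2(1), $\mathbb ED_{N_M}(\chi)\le\frac12(X^2+Y^2-XY)$. Hence

$$\mathbb E\big[\|\chi\|^2-D_{N_M}(\chi)\big]\ge\tfrac12(X^2+Y^2+XY)\ge\tfrac38(X+Y)^2 .$$

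The last two displays prove the claim. □

We use two lower bounds for $c$. The first ignores all sign conditions:

$$c_1:=\min_{\|\lambda\|=1}\|A\lambda\| .$$

For $m=0$, the second is defined by

$$c_2^2:=\min\{\langle A^TA,Z\rangle: Z\succeq0,\ \operatorname{tr}Z=1,\ (Z_i)_{12}\ge0\text{ for all }i\in[l]\}. \tag{14}$$

Both can be approximated in polynomial time. For (14), argue as in Theorem 4.1 with $\Sigma_0=\frac14\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$.

**Theorem 5.1** *For the MPEC (12) the following estimates hold:*

1. $2c^2-L^2\le c_1^2\le c^2$.
2. *If $m=0$, then* $\frac13(4c^2-L^2)\le c_2^2\le c^2$.

*Proof* The upper estimates hold because both problems are relaxations of (2). For the lower estimates, scale so that $L=1$ and define $P$ as in (10).

1. Let $w$ be a unit eigenvector of $P$ for its largest eigenvalue $1-c_1^2$. Choose its sign so that $\mu:=w^+$ has $\|\mu\|^2\ge\frac12$. The cone $\mathcal M$ contains the nonnegative orthant, so

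$$(1-c^2)\|\mu\|^2\ge\langle\mu,P\mu\rangle\ge(1-c_1^2)\langle\mu,w\rangle^2=(1-c_1^2)\|\mu\|^4 .$$

Hence $1-c_1^2\le2(1-c^2)$.

2. Let $Z$ solve (14). Put $\zeta:=\zeta_Z$, $\chi:=P\zeta$ and $\nu:=\mathbb E\langle\zeta,\chi\rangle=1-c_2^2$. If $\mu$ is a nearest point of $\mathcal M$ to $\chi$, then (3) and (10) give

$$\|\mu\|^4=\langle\mu,P\zeta\rangle^2\le(1-c^2)\|\mu\|^2\langle\zeta,P\zeta\rangle .$$

Therefore $\mathbb E[\|\chi\|^2-D_{\mathcal M}(\chi)]\le(1-c^2)\nu$.

Apply Lemma 5.1(2) to each pair. The corresponding inequality for a free coordinate follows from Cauchy–Schwarz. Sum the square roots of these inequalities, and use Cauchy–Schwarz again with $\mathbb E\|\zeta\|^2=1$. We obtain

$$\nu^2\le\tfrac43\,\mathbb E\big[\|\chi\|^2-D_{\mathcal M}(\chi)\big]\le\tfrac43(1-c^2)\nu .$$

Thus $1-c_2^2\le\frac43(1-c^2)$. □

Our main result says that neither guarantee can be improved by a polynomial-time algorithm unless $\mathrm P=\mathrm{NP}$.

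**Theorem 5.2** *Fix $0\le\alpha<\beta<1$.*

1. *For the MPEC (12),* Gap$(\alpha,\beta)$ *is solvable in polynomial time if $\beta^2>(1+\alpha^2)/2$, and is NP-hard if $\beta^2<(1+\alpha^2)/2$.*
2. *For instances with $m=0$, it is solvable in polynomial time if $\beta^2>(1+3\alpha^2)/4$, and is NP-hard if $\beta^2<(1+3\alpha^2)/4$.*

*Both hardness statements hold for linear constraints with $p=0$.*

*Proof* By Theorem 5.1, in the polynomial ranges the two promised cases give values of $c_1^2/L^2$, respectively $c_2^2/L^2$, that are separated by a fixed gap. The hardness in part 2 follows from Theorem 4.1(2) and Lemma 5.1(1), since $N_M$ is admissible.

It remains to prove hardness in part 1. The cone $\mathbb R_+$ is not admissible, since a nonzero nonnegative random variable cannot be centered. We use an almost nonnegative variable instead, and let the complementarity pairs supply the correction.

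Let $\theta$ be the reciprocal of a large integer, and put $k:=\theta^{-2}$. Let $\xi\in\mathbb R^2$ have independent coordinates. The first equals $k$ with probability $1/(k^2+1)$ and equals $-1/k$ otherwise. The second is uniform on $\{-1,1\}$. Then $\xi$ is centered, has covariance $I$, and is uniform on a finite rational list.

Apply Theorem 3.1 with $\varphi(s,t)=(s^-)^2$. Write elements of $W$ as $(v,v')$, where $v,v'\in\mathbb R^l$ collect the first and second coordinates of the blocks. By (6), $\|v\|=\|v'\|$. Take $m=l$ and $p=0$, and define

$$K:=\big\{(\lambda^g,\lambda^G,\lambda^H)=(v+\theta e,\ \theta v'+e,\ \theta v'-e):(v,v')\in W,\ e\in\mathbb R^l\big\}.$$

This rational subspace is proper because $\dim K\le\dim W+l<3l$.

In case (a), there is $(v,v')\in W$ with $v_i\ge-\theta^2$ and $v_i'=\pm1$ for all $i$. Take $e=(\theta,\dots,\theta)$. Then $\lambda^g\ge0$, and each pair $(\lambda_i^G,\lambda_i^H)$ is $(2\theta,0)$ or $(0,-2\theta)$. Hence $K\cap\mathcal M\ne\{0\}$.

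In case (b), $\|v^-\|^2\ge(\frac12-2\varepsilon)\|v\|^2$ on $W$. Compare $\lambda\in K$ with $\lambda_0:=(v,e,-e)$. We have

$$D_{\mathcal M}(\lambda_0)=\|v^-\|^2+\|e\|^2\ge(\tfrac12-2\varepsilon)\|\lambda_0\|^2,$$

$$\|\lambda-\lambda_0\|^2=\theta^2(\|e\|^2+2\|v\|^2)\le2\theta^2\|\lambda_0\|^2 .$$

For small $\varepsilon$ and $\theta$ it follows that

$$\operatorname{dist}(\lambda,\mathcal M)\ge\frac{\sqrt{1/2-2\varepsilon}-\sqrt2\,\theta}{1+\sqrt2\,\theta}\,\|\lambda\|\qquad(\lambda\in K).$$

The square $\gamma'$ of this factor tends to $\frac12$ as $\varepsilon,\theta\to0$. We can therefore fix $\varepsilon$, $\theta$ and a rational $\tau\in[0,\alpha]$ with $\tau^2+(1-\tau^2)\gamma'\ge\beta^2$. Lemma 2.3 completes the reduction. □

*Remark 5.1* For $\alpha>0$, the hardness in part 1 needs no complementarity pairs. Let $K$ consist of the vectors $v$ above, and let $\mathcal M$ be the orthant. In case (a), the relation $\sum_iv_i=0$ gives $\|v^-\|=\|v^+\|/k$. Since $\Pi v^+=\Pi v^-$, the matrix of Lemma 2.3 has $c^2\le\tau^2+k^{-2}$. It suffices to take $\tau<\alpha$ close to $\alpha$ and $k$ large. This is the orthant problem related to [11, 12], and we claim no priority for it. For $\alpha=0$ and $l=0$, the problem is solved by linear programming.

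The same subspaces give a form of Coxson's theorem with an absolute margin.

**Corollary 5.1** *For rational square matrices $Q$ with $\|Q\|\le3$, consider the system $z\ge0$, $Q^Tz\ge0$, $z^TQ^Tz=0$ at $\bar z=0$. It is NP-hard to distinguish the following cases:*

(a) *$Q$ has a singular principal submatrix, and $c=0$.*

(b) *$Q$ is a P-matrix, and $c\ge\frac19$.*

*Proof* Apply Theorem 3.1 with $\xi$ uniform on $\{-1,1\}^2$, $\varphi(s,t)=-|st|$ and $\varepsilon=\frac13-\frac1\pi$. By (6), $W$ is the graph of a linear isometry $J$ from a subspace $W_1\subset\mathbb R^l$ into $W_1^\perp$.

Let $B$ be the orthogonal projection onto $W_1$ followed by $J$, and put $Q:=I+2B$. Then $B$ is rational, $\|B\|\le1$ and $B^2=0$. Every vector can be written uniquely as $x-y$ with $y=Bx$, and $Q(x-y)=x+y$. Also, $A\lambda=-(\lambda^G+Q\lambda^H)$.

In case (a) of Theorem 3.1, there are orthogonal sign vectors $x$ and $y=Bx$. The nonzero vector $x-y$ and its image $x+y$ have disjoint supports. So a principal submatrix of $Q$ is singular, and $(-x-y,\ x-y)\in\mathcal M\cap\ker A$.

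In case (b), take any $\lambda$ with $\lambda_i^G\lambda_i^H\ge0$ for all $i$. Write $\lambda^H=x-y$ and $r:=\lambda^G+Q\lambda^H$, so that $\lambda^G=r-x-y$. If $|x_i|>|y_i|$, then $x_i-y_i$ and $x_i+y_i$ have the same sign, and the sign condition gives $|r_i|\ge|x_i+y_i|$. Hence

$$|x_i|\le|y_i|+|r_i|\quad\text{for all }i .$$

Let $u$ be the projection of $x$ onto $W_1$. Then $(u,y)\in W$, so $\sum_i|u_iy_i|\le\frac23\|y\|^2$. Consequently

$$\|y\|^2=\|u\|^2=\langle u,x\rangle\le\tfrac23\|y\|^2+\|y\|\|r\| .$$

Thus $\|y\|\le3\|r\|$ and $\|x\|\le4\|r\|$, which give $\|\lambda\|\le(1+\sqrt{50})\|r\|\le9\|r\|$. This proves $c\ge\frac19$.

Taking $r=0$ shows that no $w\ne0$ satisfies $w_i(Qw)_i\le0$ for all $i$. This characterizes P-matrices [23, Theorem 3.3.4]. □

*Example 5.1* Small systems show where the two certificates stop working. For $G(z)=H(z)=z$ on $\mathbb R$, we have $L=\sqrt2$ and $c=c_2=1$, while $c_1=0$.

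Next take two pairs, and let $A$ be the projection onto the orthogonal complement of $w:=((1,1),(-1,-1))$. Since $D_{\mathcal M}(\pm w)=\frac14\|w\|^2$, Lemma 2.3 gives $c\ge\frac12$. The matrix $ww^T/4$ is feasible in (14), so $c_2=0$. Theorem 5.1(2) now shows that $L/c=2$.

## 6 Conclusion

For smooth MPECs with rational Jacobian and Euclidean norms, a multiplier bound of the kind given in [2] can be certified efficiently when $L/c$ stays a fixed amount below $\sqrt2$. Without active inequalities the same holds below $2$. Beyond these values it is NP-hard even to distinguish such systems from systems with unbounded multiplier sets. Unless $\mathrm P=\mathrm{NP}$, a smallest singular value and the relaxation (14) give the best worst-case guarantees in their respective classes.

We have not decided the boundary cases. For linear complementarity problems, Corollary 5.1 shows that hardness begins at an absolute constant, but the exact threshold for that subclass remains open.

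## References

1. Mordukhovich, B.S.: Variational Analysis and Generalized Differentiation I: Basic Theory. Springer, Berlin (2006)
2. Movahedian, N.: Bounded Lagrange multiplier rules for general nonsmooth problems and application to mathematical programs with equilibrium constraints. J. Global Optim. **67**, 829–850 (2017)
3. Gauvin, J.: A necessary and sufficient regularity condition to have bounded multipliers in nonconvex programming. Math. Program. **12**, 136–138 (1977)
4. Pappalardo, M.: Error bounds for generalized Lagrange multipliers in locally Lipschitz programming. J. Optim. Theory Appl. **73**, 205–210 (1992)
5. Jourani, A.: Constraint qualifications and Lagrange multipliers in nondifferentiable programming problems. J. Optim. Theory Appl. **81**, 533–548 (1994)
6. Outrata, J.V.: Optimality conditions for a class of mathematical programs with equilibrium constraints. Math. Oper. Res. **24**, 627–644 (1999)
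7. Dontchev, A.L., Rockafellar, R.T.: Characterizations of strong regularity for variational inequalities over polyhedral convex sets. SIAM J. Optim. **6**, 1087–1105 (1996)
8. Coxson, G.E.: The P-matrix problem is co-NP-complete. Math. Program. **64**, 173–178 (1994)
9. Poljak, S., Rohn, J.: Checking robust nonsingularity is NP-hard. Math. Control Signals Syst. **6**, 1–9 (1993)
10. Fu, M.: The real structured singular value is hardly approximable. IEEE Trans. Autom. Control **42**, 1286–1288 (1997)
11. Jeronimo, F.G., Wu, P.: The power of unentangled quantum proofs with non-negative amplitudes. In: Proceedings of the 55th ACM Symposium on Theory of Computing (2023)
12. Bassirian, R., Fefferman, B., Marwaha, K.: Quantum Merlin–Arthur and proofs without relative phase. In: Proceedings of the 15th Innovations in Theoretical Computer Science Conference (2024)
13. Nesterov, Yu.: Semidefinite relaxation and nonconvex quadratic optimization. Optim. Methods Softw. **9**, 141–160 (1998)
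14. Ben-Tal, A., Nemirovski, A.: On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty. SIAM J. Optim. **12**, 811–833 (2002)
15. Guruswami, V., Raghavendra, P., Saket, R., Wu, Y.: Bypassing UGC from some optimal geometric inapproximability results. ACM Trans. Algorithms **12**, Article 6 (2016)
16. Briët, J., Regev, O., Saket, R.: Tight hardness of the non-commutative Grothendieck problem. Theory Comput. **13**(15), 1–24 (2017)
17. Håstad, J., Khot, S.: Query efficient PCPs with perfect completeness. Theory Comput. **1**, 119–148 (2005)
18. Khot, S.: Hardness results for coloring 3-colorable 3-uniform hypergraphs. In: Proceedings of the 43rd IEEE Symposium on Foundations of Computer Science (2002)
19. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin (1988)
20. Huang, S.: Approximation resistance on satisfiable instances for sparse predicates. Theory Comput. **10**, 359–388 (2014)
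21. Mehlitz, P.: Stationarity conditions and constraint qualifications for mathematical programs with switching constraints. Math. Program. **181**, 149–186 (2020)
22. Scheel, H., Scholtes, S.: Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity. Math. Oper. Res. **25**, 1–22 (2000)
23. Cottle, R.W., Pang, J.-S., Stone, R.E.: The Linear Complementarity Problem. Academic Press, Boston (1992)
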